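# Tilting a kernel regression estimator to monotonicity: spurious trends and minimax rates

Claude

*Autonomous unpublished manuscript*

Hall and Huang (2001) made a kernel regression estimator monotone by reweighting the data as little as possible, and left its minimax performance open. We study this question for integrated squared error on an interior interval. We assume an equally spaced design, independent and identically distributed errors with an exponential moment, and nonrandom bandwidths $h$ in a polynomial range. For the kernel proportional to $(1-x^2)_+^m$, with integer $m\ge2$, tilting adds a deterministic trend to every flat stretch of the regression mean. The trend is a beta quantile function, and it exceeds the standard deviation of the original estimator by a factor of order $h^{-1/(2m)}$. The best worst-case rate over increasing means with two bounded derivatives is therefore exactly $n^{-4m/(5m+1)}$, or $n^{-8/11}$ for the biweight. No compactly supported symmetric probability kernel whose second derivative has bounded variation gives the minimax rate $n^{-4/5}$. Rapidly decreasing band-limited kernels do give it, the Gaussian kernel comes within a logarithmic factor, and a change of criterion restores it for all these kernels.

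*Key words and phrases.* Flat region, minimax rate, monotone regression, power divergence, stochastic homogenization, tilting.

## 1. Introduction

We show that a kernel regression estimator can lose its rate of convergence when it is made monotone by tilting, and we identify the extra error. The method is due to Hall and Huang (2001). Each observation receives a probability weight, and the weights are kept as near to uniform as is compatible with a monotone curve. Carroll, Delaigle and Hall (2011) carried the idea to problems with measurement error. Du, Parmeter and Racine (2013) extended it to several predictors and general derivative constraints. Both papers also use it to test the constraint.

Hall and Huang worked with compactly supported kernels and a fixed mean whose derivative is positive except at isolated points. There the tilt is essentially a local repair. They remarked that methods of monotonization might differ in the minimax sense, but did not pursue the matter.

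For two competing methods the position is simple. Projecting the fitted curve onto the increasing functions [Mammen (1991)] cannot increase its $L^2$ distance from an increasing target. Neither can rearranging it [Chernozhukov, Fernández-Val and Galichon (2009)]. Both therefore keep the optimal squared-error rate $n^{-4/5}$ of Stone (1982). Tilting projects the data instead of the curve, and has no such guarantee. Least squares over a convex set can be rate-suboptimal [Chatterjee (2014)], but we know of no earlier minimax analysis of the Hall–Huang estimator.

The difficulty lies in flat stretches of the mean. These are favorable to isotonic methods, which converge there at the parametric rate; see, for example, Carolan and Dykstra (1999). The result nearest to ours is that of Dette, Kroll and Volgushev (2026). They show that the rearranged histogram of a uniform sample has a deterministic leading error, shaped like the normal quantile function. That error is of the same order as the noise in the histogram. The deterministic error that we find is of strictly larger order than the noise. Its size is governed by the smoothness of the kernel, a feature that has no effect on the unconstrained rate.

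Section 2 defines the estimators. Section 3 gives the limit theorem, the resulting rates and two remedies. Proofs are in Section 4. "Increasing" is meant in the weak sense.

## 2. Methodology

We observe $Y_i=g(X_i)+\varepsilon_i$, where $X_i=i/n$ for $1\le i\le n$. The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $E\exp(c|\varepsilon_1|)<\infty$ for some $c>0$. The mean belongs to
$$\mathscr G=\{g\in C^2[0,1]:\ g'\ge0,\ \ |g|,|g'|,|g''|\le B_0\},$$
where $B_0>0$. Fix $\mathscr I=[a,b]$ with $0<a<b<1$. Write $\|\cdot\|_{\mathscr I}$ and $\|\cdot\|$ for the norms of $L^2(\mathscr I)$ and $L^2(\mathbb R)$.

The kernel $K$ is a symmetric probability density of one of two kinds. Either it is compactly supported and $K''$ is a function of bounded variation, or it is a Schwartz function. In both cases its Fourier transform satisfies $|K^{\rm Ft}(\omega)|\le C|\omega|^{-3}$. Put $K_h=h^{-1}K(\cdot/h)$. A nonrandom bandwidth sequence is *admissible* if $n^{-1/3+c}\le h\le n^{-c}$ for some $c>0$ and all large $n$.

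For a probability vector $p$, let
$$\hat g(x|p)=\sum_{i=1}^np_iA_i(x)Y_i,$$
where the $A_i$ are the Priestley–Chao weights $K_h(x-X_i)$, or the Gasser–Müller, Nadaraya–Watson or local linear weights. We use only the property that, for $x\in\mathscr I$ and $j=0,1$,
$$|A_i^{(j)}(x)-K_h^{(j)}(x-X_i)|\le Cn^{-1}h^{-2-j}(1+|x-X_i|/h)^{-2}.\tag{2.1}$$
For Gasser–Müller weights this follows from the mean value theorem. For the last two types it holds because the $j$th derivative of $n^{-1}\sum_i\{(x-X_i)/h\}^kK_h(x-X_i)$ is a Riemann sum with error $O(n^{-1}h^{-1-j})$.

The distance from uniformity is a power divergence,
$$D(p)=\sum_i\Psi(np_i),\qquad \Psi(1)=\Psi'(1)=0,\quad\Psi''(w)=w^{\rho-2},$$
with any fixed real $\rho$. This covers both Kullback–Leibler divergences and squared Euclidean distance. Let $\hat p$ minimize $D(p)$ subject to $\hat g'(x|p)\ge0$ for all $x\in\mathscr I$. If no minimizer exists, define $\hat p$ arbitrarily; this event has probability tending to zero wherever we use it. The tilted estimator is $\hat g=\hat g(\cdot|\hat p)$. The unconstrained estimator, with uniform weights, is $\tilde g$.

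A rough calculation, on which no proof depends, explains what follows. Suppose that $g$ is constant and $K^{\rm Ft}$ decays like $|\omega|^{-m-1}$. Cancelling the noise at all frequencies below $R$ adds about $R$ to $D$. It leaves fluctuations in the derivative with variance about $n^{-1}h^{-2m-2}R^{1-2m}$. These can be hidden beneath an artificial slope $t$ of the same size, at a further cost of about $nt^2$. The total is least when $R\asymp h^{-1-1/m}$ and $t^2\asymp R/n$. Thus the cheapest tilt manufactures a trend. The effect resembles the entropic repulsion of a random surface from a wall [Bricmont, El Mellouki and Fröhlich (1986)].

## 3. Theoretical properties

The assumptions of Section 2 hold throughout. We begin with the kernels
$$K(x)\propto(1-x^2)_+^m,\qquad m=2,3,\ldots,\tag{3.1}$$
which include the biweight and triweight. Our first theorem describes the effect of tilting for every $g\in\mathscr G$.

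Let $J_1,J_2,\ldots$ be the maximal nondegenerate subintervals of $\mathscr I$ on which $g$ is constant, and let $g_j$ be its value on $J_j$. Let $Q_m$ be the quantile function of the density proportional to $(1-u^2)^{m-1/2}$ on $[-1,1]$. Given a constant $\alpha_m$, define
$$\phi(x)=\alpha_m|J_j|^{1/(2m)}\,Q_m\Big(\frac{x-\inf J_j}{|J_j|}\Big)\quad\text{for }x\in J_j,$$
and $\phi=0$ elsewhere. Put $\delta=\sigma(nh^{1+1/m})^{-1/2}$.

**Theorem 3.1.** *Let $K$ be given by (3.1). There is $\alpha_m\in(0,\infty)$, depending only on $m$, such that the following hold for every $g\in\mathscr G$ and every admissible $h\ge n^{-3/11}$.*

(a) *We have $\|\hat g-\tilde g-\delta\phi\|_{\mathscr I}=o_p(\delta)$. Moreover $(\hat g-g)/\delta\to\phi$ in probability, uniformly on compact subsets of the interior of each $J_j$.*

(b) *In probability,*
$$h^{1+1/m}D(\hat p)\to\frac{m\alpha_m^2}{2m+2}\sum_j\frac{\sigma^2}{\sigma^2+g_j^2}\,|J_j|^{1+1/m}.$$

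The trend does not depend on the divergence or on the type of estimator. It depends on the error distribution only through $\sigma$. Part (b) gives the first-order behavior of the tilting distance, viewed as a test statistic, at null hypotheses with a flat stretch.

The trend takes the place of the variance in the usual trade-off with bias. Write $\mu_2=\int x^2K(x)\,dx$.

**Theorem 3.2.** *Let $K$ be given by (3.1).*

(a) *If $h\ge n^{-3/11}$ is admissible, then $\|\hat g-g\|_{\mathscr I}^2=O_p(h^4+\delta^2)$ uniformly over $\mathscr G$. For each fixed $g\in\mathscr G$,*
$$\|\hat g-g\|_{\mathscr I}^2=\frac{\mu_2^2h^4}4\|g''\|_{\mathscr I}^2+\frac{\alpha_m^2\delta^2}{2m+2}\sum_j|J_j|^{1+1/m}+o_p(h^4+\delta^2).$$

(b) *There is $c>0$ such that, for every admissible $h$,*
$$\sup_{g\in\mathscr G}P\{\|\hat g-g\|_{\mathscr I}^2>cn^{-4m/(5m+1)}\}\to1.$$

The best worst-case rate is therefore $n^{-4m/(5m+1)}$, attained at $h\asymp n^{-m/(5m+1)}$. For the biweight it is $n^{-8/11}$, and the customary choice $h\asymp n^{-1/5}$ gives only $n^{-7/10}$.

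The exponent approaches $4/5$ as $m$ grows, so one might expect an infinitely differentiable kernel to remove the loss. It does not, as long as the support is compact.

**Theorem 3.3.** *Let $K$ be compactly supported and $h$ admissible. Then there is a polynomial $g\in\mathscr G$, of degree at most two, such that $n^{4/5}\|\hat g-g\|_{\mathscr I}^2\to\infty$ in probability along a subsequence.*

There are two remedies. One is to use a kernel with compact support in frequency. An example is the normalized square of the Fourier transform of a smooth, even bump. The other is to charge for moving the curve, as in the projection framework of Mammen, Marron, Turlach and Wand (2001).

**Theorem 3.4.** *The following bounds hold uniformly over $\mathscr G$.*

(a) *If $K$ is a Schwartz function, $K^{\rm Ft}$ has compact support and $h\asymp n^{-1/5}$, then $\|\hat g-g\|^2_{\mathscr I}=O_p(n^{-4/5})$.*

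(b) *If $K$ is Gaussian and $h\asymp n^{-1/5}(\log n)^{1/10}$, then $\|\hat g-g\|^2_{\mathscr I}=O_p\{n^{-4/5}(\log n)^{2/5}\}$.*

(c) *Let $K$ be any kernel of Section 2 and $h\asymp n^{-1/5}$. If $\check p$ minimizes*
$$\|\hat g(\cdot|p)-\tilde g\|_{\mathscr I}^2+hn^{-1}D(p)$$
*subject to $\hat g'(\cdot|p)\ge0$ on $\mathscr I$, then $\|\hat g(\cdot|\check p)-g\|^2_{\mathscr I}=O_p(n^{-4/5})$.*

We do not know whether the logarithm in (b) is needed. The constant $\alpha_m$ is determined by a variational problem in Section 4.2, and we have not evaluated it. Our results do not cover random designs, data-driven bandwidths or constraints imposed only on a grid. The factor $h^{-1/(2m)}$ also grows slowly, so the trend need not be conspicuous in small samples.

## 4. Technical arguments

We write $O^*(x)$ for $O_p\{x(\log n)^C\}$ with some constant $C$. Two facts about a centered Gaussian element $X$ will be used.

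- *Borell (1975).* If $P(X\in A)=\Phi(x)$ and $\mathscr H$ is the Cameron–Martin unit ball, then $P(X\in A+r\mathscr H)\ge\Phi(x+r)$ for $r>0$.
- *Šidák (1967).* For a Gaussian vector, $P(|X_i|\le x_i\text{ for all }i)\ge\prod_iP(|X_i|\le x_i)$.

### 4.1. Reduction to white noise

All bounds in this subsection are uniform over $\mathscr G$. Identify a vector $(u_i)$ with the step function equal to $u_i$ on $((i-1)/n,i/n]$. Extend $g$ continuously by constants outside $[0,1]$, and put
$$\tau=g^2+\sigma^2,\quad \sigma_n=\sigma n^{-1/2},\quad Tu=K_h'*u,\quad T^*\lambda(y)=\int K_h'(x-y)\,\lambda(dx).$$
Then $Tg\ge0$. For $x\in\mathscr I$, the part of $K_h^{(j)}(x-\cdot)$ outside $[0,1]$ is smaller than any power of $n^{-1}$, and we ignore it. Fix $z\in C_c^\infty(0,1)$ with $z'=1$ near $\mathscr I$. For large $n$, $Tz\ge\frac12$ on $\mathscr I$.

By Komlós, Major and Tusnády (1976), we may assume that there is a Brownian motion $W$ on $[0,1]$ with
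$$\sup_y\Big|\int_0^y(Y-g)-\sigma_nW(y)\Big|=O^*(n^{-1}).$$
Also $\max|Y_i|=O^*(1)$ and $w\le2+C\Psi(w)$. Hence (2.1) and integration by parts give, for $j=0,1$,
$$\hat g^{(j)}(\cdot|w/n)=K_h^{(j)}*\{g+\sigma_n\dot W+(w-1)Y\}+O^*(n^{-1}h^{-1-j}).\tag{4.1}$$
This holds uniformly on $\mathscr I$, and uniformly over vectors $w\ge0$, normalized or not, with $\int_0^1\Psi(w)\le h$.

Let $v$ minimize $\mathscr E(v)=\frac12\int v^2/\tau$ over $L^2(\mathbb R)$, subject to
$$\nu\equiv T(g+\sigma_n\dot W+v)\ge0\quad\text{on }\mathscr I.\tag{4.2}$$
A large multiple of $z$ satisfies (4.2) strictly. The Lagrange multiplier theorem for convex programs therefore gives a finite measure $\lambda\ge0$ on $\mathscr I$ such that
$$v=\tau q,\qquad q=T^*\lambda,\qquad\int\nu\,d\lambda=0,\qquad\lambda(\mathscr I)\le2\int qz\le C\|v\|.\tag{4.3}$$

**Lemma 4.1.** *For nonrandom $R\ge1$,*
$$n\|v\|^2=O_p\Big\{R+\log n\int_{|\omega|>R}\omega^2K^{\rm Ft}(h\omega)^2\,d\omega\Big\}.$$
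*In particular, $n\|v\|^2=O_p(h^{-3/2}\log n)$.*

*Proof.* Let $S_R$ be the Fourier projection on $[-R,R]$, and put $\Delta=\sup_{\mathscr I}|T(1-S_R)\dot W|$. Then
$$v^0=-\sigma_nS_R\dot W+2\sigma_n\Delta z\tag{4.4}$$
satisfies (4.2), and $E\|S_R\dot W\|^2=R/\pi$. The Gaussian process in $\Delta$ has variance bounded by the integral in the lemma. Its derivative has variance $O(h^{-5})$. Taking a maximum over a grid of mesh $n^{-2}$ shows that $\Delta^2$ is of order at most one plus $\log n$ times that integral. The integral is $O(h^{-6}R^{-3})$, so $R=h^{-3/2}$ gives the last assertion. □

**Lemma 4.2.** *Let $h\ge n^{-3/11}$ be admissible, and suppose that $\|v\|=O_p(d)$, where $(nh)^{-1/2}\le d\le n^{-1/2}h^{-3/4}\log n$. Put $\eta=n^{-1/3}h^{-5/6}+n^{-1/2}h^{-7/4}$, so that $\eta=O(n^{-1/44})$. Then $\hat p$ exists with probability tending to one, and*
$$\|\hat g-K_h*(g+\sigma_n\dot W+v)\|_{\mathscr I}=O^*(\eta^{1/2}d),\qquad n^{-1}D(\hat p)=\mathscr E(v)+O^*(\eta d^2).$$

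*Proof.* By (4.3), $\|q'\|=O_p(h^{-5/2}d)$ and $\|q'\|_\infty=O_p(h^{-3}d)$. Since $\|q\|_\infty^3\le3\|q\|^2\|q'\|_\infty$, we have $\|q\|_\infty=O_p(d/h)=O^*(\eta)$. Note also that $n^{-1}h^{-2}\le\eta d$.

*Step* (i) [A feasible tilt]. Divide $(0,1]$ at design points into blocks with lengths of order $\ell=n^{-1/3}h^{5/3}$. Let $\Pi$ denote averaging over blocks. We have $(n\ell)^{-1/2}=\ell h^{-5/2}\le\eta$. Truncation and Hoeffding's inequality give
$$\sup_{(0,1]}\{|\Pi Y-g|+|\Pi(Y^2)-\tau|\}=O^*\{(n\ell)^{-1/2}\}.\tag{4.5}$$
Poincaré's inequality gives $\|q-\Pi q\|=O_p(\eta d)$, and also
$$|K_h^{(j)}*u|\le C\ell h^{-3/2-j}\|u\|\quad\text{if }\Pi u=0,\quad j=0,1.\tag{4.6}$$

For a function $v_1$, define
$$w^0=1+\frac{Y\,\Pi v_1}{\Pi(Y^2)},\qquad\bar w=\int_0^1w^0,\qquad w^1=w^0/\bar w.\tag{4.7}$$
Then $\Pi\{(w^0-1)Y-v_1\}=0$. Take $v_1=v+\eta d(\log n)^{C_0}z$. For any $C_0$ we have $\|v_1\|=O_p(d)$ and $\sup|w^0-1|=O^*(\eta)$. If $C_0$ is large, the added multiple of $Tz$ dominates the errors in (4.1) and (4.6). Hence $\hat g'(\cdot|w^0/n)\ge0$ on $\mathscr I$ with probability tending to one, and then $w^1/n$ is feasible. A minimizer exists by compactness.

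Now $\int(w^0-\bar w)^2\le\int(w^0-1)^2\le\int v_1^2/\Pi(Y^2)$. Writing $\hat w=n\hat p$ and expanding $\Psi$ about 1, we obtain
$$\int\Psi(\hat w)\le\int\Psi(w^1)\le\mathscr E(v)+O^*(\eta d^2).\tag{4.8}$$

*Step* (ii) [Duality]. By (4.8), formula (4.1) applies to $\hat w$. Integrating $\hat g'\ge0$ against $\lambda$ and using (4.3) gives
$$\int qY(\hat w-1)\ge2\mathscr E(v)-O^*(\eta d^2).$$
Replacing $q$ by $\Pi q$ and using (4.5) gives $\int q^2Y^2=2\mathscr E(v)+O^*(\eta d^2)$.

Expand the convex function $\Psi$ about $1+x$. For small $|x|$, all $w\ge0$ and $u=w-1-x$,
$$\Psi(w)\ge x(w-1)-\tfrac12x^2-C|x|^3+c\min(u^2,|u|).$$
Take $x=qY$ and $w=\hat w$, and integrate. Comparison with (4.8) proves the assertion about $D(\hat p)$. It also shows that $\int\min(u^2,|u|)=O^*(\eta d^2)$.

*Step* (iii) [The curve]. We have
$$(\hat w-1)Y-v=uY+(q-\Pi q)(Y^2-\tau)+\Pi q\,\{\Pi(Y^2)-\tau\}+\Pi q\,\{Y^2-\Pi(Y^2)\}.$$
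Splitting according as $|u|\le1$ or not gives $\|K_h*(uY)\|=O^*(\eta^{1/2}d+h^{-1/2}\eta d^2)$. The next two terms have norm $O^*(\eta d)$. By (4.6), the same bound holds on $\mathscr I$ for the convolution of the last term with $K_h$. Now apply (4.1). □

### 4.2. A cell problem

The kernel (3.1) is singular at two points, so at fine scales it couples observations that are $2h$ apart. This leads to a problem on $\mathbb Z\times\mathbb R$. We treat it with the cell and cut-off constructions of stochastic homogenization; compare Dal Maso and Modica (1986).

Let $\xi_k$, $k\in\mathbb Z$, be independent white noises on $\mathbb R$. Write $\partial$ for differentiation, $\varsigma=(-1)^m$ and $\nabla U_k=U_{k+1}-\varsigma U_k$. For an integer $L\ge2$, let $\Gamma_L$ be the infimum of
$$\frac12\sum_{k=1}^L\int_0^Lv_k^2+\sum_{k=1}^{L-1}\int_0^L\nu_k$$
over $v_k\in L^2$ and continuous $\nu_k$ satisfying
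$$\partial^m\nu_k=\nabla(\xi+v)_k,\qquad\nu_k\ge0,\tag{4.9}$$
on $(0,L)$ for $1\le k<L$. Put $G=\sup_LL^{-2}E\Gamma_L$.

This problem has free boundary values, which suits a lower bound. The next lemma attains the same cost with solutions that can be pasted together.

**Lemma 4.3.** *We have $G<\infty$, and there are $e\ge0$ and $t>0$, with $e+t\le G$, that have the following property. For every $\gamma>0$ there are integers $M,L$ and functions $U_k,v_k$ on $[0,L]$, $1\le k\le M$, determined by the noise on $\{1,\ldots,M\}\times[0,L]$, such that:*

(a) *$\partial^mU_k=\xi_k+v_k$, and $U_k$ and its first $m-1$ derivatives vanish at $0$ and $L$;*

(b) *$EU_k=Ev_k=0$, and $|U_k|$ is bounded by a constant;*

(c) *$\nabla U_k\ge-t-\gamma$ for $k<M$, and $|U_1|,|U_M|\le\gamma/2$;*

(d) *$\frac12E\sum_k\int v_k^2\le(e+\gamma)ML$.*

*Proof. Step* (i) [A crude solution]. On $[0,1]$, remove from $\xi_k$ its projection on polynomials of degree less than $m$, and integrate $m$ times. The result is a centered continuous Gaussian process that vanishes, with $m-1$ derivatives, at both ends. It has positive probability of being bounded by $\gamma$. By Borell's inequality, the least Cameron–Martin shift that makes it so has a square-integrable norm.

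Doing this on every unit interval gives $U^0,v^0$ with
$$\partial^mU^0_k=\xi_k+v^0_k,\qquad|U_k^0|\le\gamma,\qquad E\int_0^1(v_k^0)^2<\infty.$$
The pieces are identically distributed, and $U_k^0$ vanishes with $m-1$ derivatives at the integers. Taking $\nu=\nabla U^0+2\gamma$ shows that $G<\infty$.

*Step* (ii) [A stationary solution]. Choose measurable solutions of (4.9) with cost at most $\Gamma_L+1$. Move the origin to an independent, uniformly distributed point of the box, and let $L\to\infty$. A fixed window lies in the box with probability tending to one. The expected cost in the window, on that event, is at most $G+o(1)$ per unit area.

It follows that the primitives of $\xi_k$ and $v_k$ are tight for locally uniform convergence. So is $\nu_k$: equation (4.9) determines it up to a polynomial of degree less than $m$, which is controlled by $\int\nu_k$. Any limit in law solves (4.9) on $\mathbb Z\times\mathbb R$ and is stationary in both coordinates. By lower semicontinuity, its expected cost per unit area is at most $G$.

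Replace $(v,\nu)$ by its conditional expectation given $\xi$. This preserves (4.9) and stationarity, and does not increase the cost. The solution is now a factor of white noise, so it is ergodic under shifts of the continuous coordinate. Expectations in (4.9) show that $(1-\varsigma)Ev=0$, so we may subtract the mean from $v$.

Put $e=\frac12E\int_0^1v_0^2$ and $t=E\nu_0(0)$. Then $e+t\le G$. Also $t>0$, since otherwise $\nabla\xi=-\nabla v$ would be locally square integrable.

*Step* (iii) [A potential]. Let $\theta=\xi+v$ and $f_L=L^{-1}f(\cdot/L)$. For bounded, compactly supported $f$, the mean ergodic theorem gives
$$E(f_L*\theta_k)^2\to0,\qquad E|f_L*(\nu_k-t)|\to0.\tag{4.10}$$
Choose $H\in C_c^\infty$ with integral 1 and vanishing moments of orders $1,\ldots,m-1$. There is a compactly supported $V$ for which $\partial^mV$ is the unit mass at 0 minus $H$. Its derivatives of order less than $m$ are bounded. Define $U_k=L^mV_L*\theta_k$. Then
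$$\partial^mU_k=\theta_k-H_L*\theta_k,\qquad\nabla U_k=\nu_k-H_L*\nu_k.$$
By (4.10), $\partial^iU_k=o(L^{m-i})$ in mean square for $i<m$. The bound $\sup_{[0,L]}|f|\le\int_0^L(L^{-1}|f|+|f'|)$ then gives
$$E\sup_{[0,L]}|U_k|=o(L^m),\qquad E\sup_{[0,L]}|H_L*\nu_k-t|\to0.\tag{4.11}$$

*Step* (iv) [Cutting off]. Put $M=L^m$. Fix $\chi\in C_c^\infty(0,1)$, with $0\le\chi\le1$, equal to 1 except near the endpoints. Let $\chi_k(y)=\chi(k/M)\chi(y/L)$, and define
$$B_k=\sup_{[0,L]}|H_L*\nu_k-t|+\|\chi'\|_\infty M^{-1}\sup_{[0,L]}|U_{k+1}|.$$
Then
$$|\nabla(\chi_\cdot U_\cdot)_k-\chi_k(\nu_k-t)|\le\chi(y/L)B_k.\tag{4.12}$$
Let $\bar B$ be the average of $B_1,\ldots,B_{M-1}$. By (4.11), $\epsilon_L^2\equiv EB_k\to0$. Hence the event $\mathscr A=\{\bar B\le\epsilon_L\}$ has probability tending to one.

If $\varsigma=1$, put $c_k=\sum_{1\le i<k}(B_i-\bar B)$. If $\varsigma=-1$, put $c_k=B_k$ for $1<k<M$ and $c_1=c_M=0$. In both cases $c_1=c_M=0$ and $|c_k|\le M\bar B$, while $\nabla c_k\ge B_k-\bar B$ for $1<k<M$. Define
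$$\tilde U_k=U_k^0+1_{\mathscr A}\{\chi_k(U_k-U_k^0)+c_k\chi(y/L)\}.$$
This function is bounded, by the definition of $\mathscr A$. For large $L$ it equals $U_k^0$ when $k=1$ or $M$, and when $y$ is near $0$ or $L$. Since $\chi_1=\chi_2=0$, it follows from (4.12) that, for all $k<M$,
$$\nabla\tilde U_k\ge-t-2\gamma-\epsilon_L,\qquad|E\nabla\tilde U_k|\le2\gamma+3\epsilon_L^2+E\{1_{\mathscr A^c}|\nu_k-t|\}.$$
The last expectation tends to zero uniformly in $k$ and $y$, by stationarity.

Leibniz's rule gives $\partial^m\tilde U_k=\xi_k+\tilde v_k$, where
$$\tilde v_k=1_{\mathscr A}\chi_kv_k+(1-1_{\mathscr A}\chi_k)v_k^0+r_k.$$
By Step (iii) and the bound $|c_k|\le L^m\epsilon_L$ on $\mathscr A$, the remainder $r_k$ tends to zero in mean square. By convexity, the sum of the other two terms has square at most $v_k^2+(1-1_{\mathscr A}\chi_k)(v_k^0)^2$. Choose first $\chi$ and then $L$, using uniform integrability of the unit pieces of $(v^0)^2$. This makes the expected average of $\frac12\tilde v_k^2$ at most $e+\gamma$.

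Finally, subtract the means from $\tilde U$ and $\tilde v$, and take conditional expectations given the noise in the cell. This proves (a)–(d) with $5\gamma$ in place of $\gamma$. □

### 4.3. Proof of Theorem 3.1

*Step* (i) [Rescaling]. Put $N=h^{-1-1/m}$, so that $\delta=\sigma_nN^{1/2}$ and $Nh\to\infty$. In this subsection divide $v$ and $\nu$ of (4.2) by $\delta$, keeping the notation. Thus $\nu=T(g/\delta+\xi+v)$, where $\xi=N^{-1/2}\dot W$.

Let $\kappa=K^{(m)}(-1+)>0$. The measure $K^{(m+1)}$ has atoms $\kappa$ at $-1$ and $-\varsigma\kappa$ at $1$, and a polynomial density $K^\sharp$ between them. Since $N^m=h^{-m-1}$,
$$N^{-m}\partial^mTu=\mathscr Lu+K^\sharp_h*u,\qquad\mathscr Lu(x)=\kappa\{u(x+h)-\varsigma u(x-h)\}.\tag{4.13}$$

Given $M$ and $L$, a *slab* is an interval $[x_0,x_0+2hM)$ together with a scale $s_0>0$ for which $2hN/(s_0L)$ is an integer. It splits into that number of *cells*. The cell with index $i=0,1,\ldots$ consists of the points
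$$x=x_0+2h(k-1)+s_0N^{-1}(iL+y),\qquad1\le k\le M,\quad0\le y<L.$$
We pass between the two coordinate systems by the rules
$$\begin{aligned}\xi(x)&=s_0^{-1/2}\xi_k(y),& v(x)&=s_0^{-1/2}v_k(y),\\ U(x)&=s_0^{m-1/2}U_k(y),&\nu(x+h)&=\kappa s_0^{m-1/2}\nu_k(y).\end{aligned}\tag{4.14}$$
The $\xi_k$ are standard white noises, independent across rows and cells. The integral of $v^2$ over a cell equals $N^{-1}\sum_k\int v_k^2$.

*Step* (ii) [Upper bound]. Let $\mathscr Z=\{x\in\mathscr I:g'(x)=0\}$. Suppose that $s$ is continuous and positive, that $\psi\in C_c^1(\mathbb R)$, and that $\psi'>\kappa ts^{m-1/2}$ on $\mathscr Z$. We claim that
$$\mathscr E(v)\le\mathscr E(\psi)+e\int_{\mathscr I}(s\tau)^{-1}+o_p(1).\tag{4.15}$$

Take $M,L$ from Lemma 4.3, and cover $[a-h,b+h]$ by consecutive slabs with scales $s_0=s(x_0)+o(1)$. Use the lemma's solution in each cell. Through (4.14) this defines functions $U$ and $v^1$. By property (a), $N^{-m}\partial^mU=\xi+v^1$ on the union of the slabs.

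The points $x\pm h$ lie either in consecutive rows of one cell, or in end rows of adjacent slabs. Property (c) therefore gives, uniformly on $\mathscr I$,
$$\mathscr LU\ge-\kappa(t+\gamma)s^{m-1/2}-o(1).$$
By (b), $K_h^\sharp*U(x)$ is a sum of $O(Nh)$ independent centered terms, each $O\{(Nh)^{-1}\}$. It is Lipschitz in $x$ with constant $O(h^{-1})$. Since $Nh=h^{-1/m}$, Hoeffding's inequality shows that it is $o_p(1)$ uniformly.

For small $\gamma$, (4.13) now shows that $v^1+\psi$ satisfies the constraint on a neighborhood of $\mathscr Z$, with probability tending to one. On the rest of $\mathscr I$ it does so because $Tg/\delta\to\infty$ uniformly.

By (d) and the law of large numbers, $\mathscr E(v^1)\le(e+\gamma)\int_{\mathscr I}(s\tau)^{-1}+o_p(1)$. The cross term $\int v^1\psi/\tau$ has mean zero and variance $O(N^{-1})$. Letting $\gamma\to0$ proves (4.15).

If $s\equiv1$ and $\psi$ is a large multiple of $z$, the construction is feasible for all increasing $g$ at once. Hence
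$$\|v\|=O_p(1)\quad\text{uniformly over }\mathscr G.\tag{4.16}$$

*Step* (iii) [Lower bound]. Let $J$ be one of the flat intervals, and put $v^\circ=v1_J$ and $\beta=2/(2m+1)$. Let $\Lambda\ge0$ be continuously differentiable on $J$, and zero at its endpoints and outside it. We claim that
$$\tfrac12\|v^\circ\|^2\ge\tfrac12\|K_h*v^\circ+\Lambda'\|^2+G\int(\kappa\Lambda)^\beta-\tfrac12\|\Lambda'\|^2-o_p(1).\tag{4.17}$$
By (4.16) and approximation, we may assume that $\Lambda$ has compact support in the interior of $J$.

On compact subsets of that interior, $\nu=T\theta$ for large $n$, where $\theta=\xi+v^\circ$. Since $\nu\ge0$ and $\|K_h*\xi\|=o_p(1)$, integration by parts against a cut-off shows that $\nu$ has integral $O_p(1)$ over such subsets. Likewise,
$$\int\Lambda\nu=-\int\Lambda'\,(K_h*v^\circ)+o_p(1).\tag{4.18}$$

Let $P$ be convolution, at scale $\ell_1=(h/N)^{1/2}$, with a smooth compactly supported density whose Fourier transform lies in $[0,1]$. Applying (4.13) to $(1-P)\theta$ gives
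$$N^{-m}\partial^m\nu=\mathscr L\{\xi+(1-P)v^\circ\}+r,$$
where
$$r=N^{-m}\partial^mP\nu-\mathscr LP\xi+K^\sharp_h*(1-P)\theta.$$
On the support of $\Lambda$, the three terms of $r$ have $L^1$ norms of orders $(N\ell_1)^{-m}$, $(N\ell_1)^{-1/2}$ and $\ell_1/h+(Nh)^{-1/2}$. Hence $\int|r|=o_p(1)$ there.

Fix $L$ and $\gamma>0$, partition the line into slabs with $M=L$, and keep those on which $\Lambda\ge\gamma$. Give each the least permitted scale $s_0$ that is at least $(\kappa\Lambda)^{-\beta}$ throughout the slab. Then $s_0=(\kappa\Lambda)^{-\beta}+o(1)$, and $\kappa\Lambda s_0^{m-1/2}\ge s_0^{-1}$.

Apply (4.14) to $(1-P)v^\circ$ and $\nu$. In each cell we obtain (4.9), with an extra term $r_k$ on the right of the equation. Remove it by subtracting its $m$-fold integral from $\nu_k$. Then restore nonnegativity by adding the constant $L^{m-1}\int|r_k|$. It follows that the cell contributes at least $N^{-1}\Gamma_L-C\int|r|$ to
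$$\tfrac12\|(1-P)v^\circ\|^2+\int\Lambda\nu.$$
Here $r$ is integrated over the points $x+h$ with $x$ in the first $L-1$ rows. These sets are disjoint for different cells, and the copies of $\Gamma_L$ are independent. Apply the law of large numbers, let $\gamma\to0$ and take the supremum over $L$, to get
$$\tfrac12\|(1-P)v^\circ\|^2+\int\Lambda\nu\ge G\int(\kappa\Lambda)^\beta-o_p(1).\tag{4.19}$$

Finally, $\|v^\circ\|^2\ge\|(1-P)v^\circ\|^2+\|Pv^\circ\|^2$, and
$$\|Pv^\circ\|\ge\|K_h*Pv^\circ\|=\|K_h*v^\circ\|+o_p(1).$$
Combining these with (4.18) and (4.19), and completing the square, gives (4.17).

*Step* (iv) [The profile]. Let $I_m=\int_{-1}^1(1-u^2)^{m-1/2}du$, and define $\alpha_m$ by
$$\alpha_m^{2m}I_m\{\beta/(2t)\}^{m-1/2}=\kappa t.$$
On each $J_j$ put
$$\frac1{s_*}=\frac\beta{2t}\big(\alpha_m^2|J_j|^{1/m}-\phi^2\big),\qquad\Lambda_*=\kappa^{-1}s_*^{-1/\beta}.$$
Put $1/s_*=0$ elsewhere, so that $1/s_*$ is continuous. Since $Q_m'=I_m(1-Q_m^2)^{1/2-m}$, we have $\phi'=\kappa ts_*^{m-1/2}$ and $\Lambda_*'=-\phi$ inside $J_j$. Integration by parts, and the identity $\int_0^1Q_m^2=1/(2m+2)$, give
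$$t\int_{J_j}s_*^{-1}=\int_{J_j}\Lambda_*\phi'=\int_{J_j}\phi^2=\frac{\alpha_m^2|J_j|^{1+1/m}}{2m+2}.\tag{4.20}$$

In (4.15) take $s=\min(s_*,R)$. The closed $\gamma$-neighborhood of $\mathscr Z$ is a finite union of disjoint intervals. On each, let $\psi$ vanish at the midpoint and have derivative $(1+R^{-1})\kappa ts^{m-1/2}$. Extend $\psi$ to a $C_c^1$ function whose $L^2$ norm off those intervals is at most $\gamma$.

As $\gamma\to0$, the interval containing a given point of $\mathscr Z$ shrinks to that point's component in $\mathscr Z$. By dominated convergence, $\psi\to\phi$ in $L^2$ as $\gamma\to0$ and then $R\to\infty$. Since $e\le G-t$, (4.15) and (4.20) yield
$$\mathscr E(v)\le\Big(\frac Gt-\frac12\Big)\int\frac{\phi^2}\tau+o_p(1).\tag{4.21}$$
On the other hand, (4.17) with $\Lambda=c\Lambda_*1_{J_j}$ gives, for every $c>0$,
$$\tfrac12\|v1_{J_j}\|^2\ge\tfrac12\|K_h*(v1_{J_j})-c\phi1_{J_j}\|^2+\Big(\frac{c^\beta G}t-\frac{c^2}2\Big)\int_{J_j}\phi^2-o_p(1).\tag{4.22}$$
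For constant $g$, these two inequalities show that $c^\beta G/t-c^2/2$ is largest at $c=1$. Therefore $t=\beta G$ and $G/t-\frac12=m$. In particular, $\alpha_m$ depends only on $m$.

*Step* (v) [Conclusion]. Take $c=1$ in (4.22), divide by $\sigma^2+g_j^2$ and sum over $j\le j_0$. Compare with (4.21). If $v^\dagger$ denotes the part of $v$ off these intervals, then
$$\sum_{j\le j_0}\|K_h*(v1_{J_j})-\phi1_{J_j}\|^2+\|v^\dagger\|^2\le C\sum_{j>j_0}\int_{J_j}\phi^2+o_p(1).$$
The functions in the first sum have disjoint supports for large $n$. Letting $j_0\to\infty$ shows that $\|K_h*v-\phi\|\to0$ in probability. The same comparison gives $\mathscr E(v)\to m\int\phi^2/\tau$.

Lemma 4.2 with $d=\delta/\sigma$, together with (4.1) and (4.20), now proves (b) and the first assertion of (a). On compact subsets of the interior of $J_j$ we have $K_h*g=g$ for large $n$. There $(\hat g-g)/\delta$ is increasing and converges in $L^2$ to the continuous function $\phi$. The convergence is therefore locally uniform. □

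### 4.4. Proof of Theorem 3.2

The uniform bound follows from (4.16) and Lemma 4.2, because $\|K_h*g-g\|_{\mathscr I}=O(h^2)$ and $\sigma_n\|K_h*\dot W\|=o_p(\delta)$. For fixed $g$, Theorem 3.1 gives
$$\hat g-g=\tfrac12\mu_2h^2g''+\delta\phi+o_p(h^2+\delta)$$
in $L^2(\mathscr I)$. Since $g''\phi=0$ almost everywhere, part (a) follows from (4.20).

Next let $g$ be a polynomial of degree at most two, with $g'>0$ on $[0,1]$. For any compactly supported kernel and admissible $h$, (4.1) gives $\tilde g'=g'+O^*\{(nh^3)^{-1/2}\}$ uniformly on $\mathscr I$. So $\hat g=\tilde g$ with probability tending to one, and the usual calculation gives
$$\|\hat g-g\|_{\mathscr I}^2=\{1+o_p(1)\}\Big\{\frac{\mu_2^2h^4}4\|g''\|^2_{\mathscr I}+\frac{\sigma^2|\mathscr I|\,\|K\|^2}{nh}\Big\}.\tag{4.23}$$

To prove (b), consider two sets of sample sizes. Where $h\ge n^{-3/11}$, apply (a) to a fixed $g$ that has a flat interval and $\|g''\|_{\mathscr I}>0$. Where $h<n^{-3/11}$, apply (4.23), noting that $(nh)^{-1}\ge n^{-8/11}\ge n^{-4m/(5m+1)}$. □

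### 4.5. Proof of Theorem 3.3

Unless $h\asymp n^{-1/5}$, the result follows from (4.23) with a quadratic $g$. So assume that $h\asymp n^{-1/5}$, and take $g$ constant.

*Step* (i) [Frequencies at a common level]. Put $F(\omega)=\omega K^{\rm Ft}(\omega)$. A theorem of Paley and Wiener (1934) states that $\int|\log|f^{\rm Ft}||\,(1+\omega^2)^{-1}d\omega<\infty$ for every nonzero $f\in L^2$ that vanishes on a half-line. Applied to $K'$, it shows that the numbers
$$a_j=4^{-j}\int_{2^j}^{2^{j+1}}\big|\log|F|\big|$$
are summable. Let $j\to\infty$ along a sequence on which $ja_j\to0$.

On $[2^j,2^{j+1}]$ we have $|F|\le C4^{-j}$, so $2^ja_j\to\infty$. On at least half of that interval, $|\log|F||\le2^{j+1}a_j$. By the pigeonhole principle, there is $u\le C4^{-j}$ for which
$$\Omega=\{\omega\in[2^j,2^{j+1}]:u\le|F(\omega)|\le3u\}$$
has measure at least $1/(8a_j)$.

Take $n=\lceil u^{-5}\rceil$, so that $h\asymp u$. For a suitable $\omega_0$, the set $\Sigma=\{\omega\in\omega_0+2\pi\mathbb Z:h\omega\in\Omega\}$ has cardinality $S\ge|\Omega|/(2\pi h)$. Thus
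$$Sh/j\to\infty,\qquad S\le2^j/h\le Ch^{-3/2}.\tag{4.24}$$

*Step* (ii) [A test function]. Fix a nonzero smooth $\chi\ge0$ supported in the interior of $\mathscr I$, and put $e_\omega(x)=\exp(i\omega x)$. The symbol $iF(h\omega)/h$ of $T$ has modulus of order 1 on $\Sigma$. Its derivatives of positive order are bounded everywhere.

The kernels of $T^*$ and $TT^*$ have supports of length $O(h)$ and $L^1$ norms $O(h^{-2})$. Let $\mathscr R$ be either of these operators, or the identity. Taylor expansion of $\chi$ gives, for $\omega\in\Sigma$,
$$\mathscr R(\chi e_\omega)=\sum_{l=0}^3d_{\mathscr R,l,\omega}\,\chi^{(l)}e_\omega+O(h^2).\tag{4.25}$$
The coefficients are bounded, and the remainder is uniform and supported in $\mathscr I$.

Let $Z_\omega=\int\chi\bar e_\omega\,T\dot W$. The $e_\omega$ are orthonormal on $[0,1]$. So (4.24) and (4.25) show that $Z=(Z_\omega)$, viewed in $\mathbb R^{2S}$, has a covariance matrix of bounded norm. By Plancherel's theorem and the Lipschitz property of the symbol, $E|Z_\omega|^2\ge c$. Since $\operatorname{var}|Z|^2=O(S)$, we have $|Z|^2\ge cS/2$ with probability tending to one.

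We next use a device from discrepancy theory [Gluskin (1989), Rothvoss (2017)]. Let $\mathscr C$ be the set of $\zeta\in\mathbb C^\Sigma$ for which each sum $\sum_\omega\zeta_\omega d_{\mathscr R,l,\omega}e_\omega$ is uniformly bounded by $C_1(jS)^{1/2}$. By Bernstein's inequality for trigonometric polynomials, each supremum is at most twice a maximum over $O(2^j/h)$ points. At $\zeta=Z$, the real and imaginary parts of each value have variance $O(S)$. For large $C_1$, Šidák's inequality gives
$$P(Z\in\mathscr C)\ge(1-4^{-j})^{C2^j/h}=\exp\{-o(S)\}.$$
By Borell's inequality, the point $\zeta$ of $\mathscr C$ nearest to $Z$ satisfies $|\zeta-Z|=o_p(S^{1/2})$. Put $\psi=\chi\sum\zeta_\omega e_\omega$. Then, with probability tending to one,
$$\Big|\int\bar\psi\,T\dot W\Big|\ge cS/4,\qquad|\psi|\le C(jS)^{1/2}\chi,\qquad|TT^*\psi|\le C(jS)^{1/2}.$$

*Step* (iii) [Conclusion]. Since $g$ and $\tau$ are constant, (4.2) and (4.3) give $\sigma_nT\dot W=\nu-\tau TT^*\lambda$. Integrating against $\bar\psi$ yields
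$$\int\chi\nu+\lambda(\mathscr I)\ge c\,\sigma_n(S/j)^{1/2}.\tag{4.26}$$

Let $f=K_h*(\sigma_n\dot W+v)$. Then $\int\chi\nu=-\int\chi'f\le C\|f\|_{\mathscr I}$. Also $K_h*v$ is supported within $O(h)$ of $\mathscr I$. Hence, by Lemma 4.1,
$$\tau\lambda(\mathscr I)=\int x\,(K_h*v)(x)\,dx\le C\|K_h*v\|_{\mathscr I}+Ch^{1/2}\|v\|\le C\|f\|_{\mathscr I}+O_p(n^{-2/5}).$$
By (4.24) and (4.26), $n^{2/5}\|f\|_{\mathscr I}\to\infty$ in probability. Finally, Lemmas 4.1 and 4.2 give $\|\hat g-g-f\|_{\mathscr I}=O^*(n^{-17/40})=o_p(n^{-2/5})$. □

### 4.6. Proof of Theorem 3.4

In Lemma 4.1 take $R=C/h$ for (a), and $R=2h^{-1}(\log n)^{1/2}$ for (b). In both cases $\|v\|^2=O_p(R/n)$. Lemma 4.2 then gives $\|\hat g-g\|^2_{\mathscr I}=O_p(h^4+R/n)$, as required.

For (c), put $r=n^{-2/5}$ and take $R=h^{-5/3}\log n$ in (4.4). Then $\sigma_n\Delta=O_p(r)$. The function $v_1=v^0+rz$ satisfies (4.2) with margin $r/2$, and
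$$\sup_{[0,1]}|v_1|=O^*(n^{-1/3}),\qquad\|K_h*v_1\|=O_p(r).$$

Define weights by (4.7). Here $\ell h^{-5/2}\asymp n^{-1/6}$, so the errors arising from (4.1) and (4.6) are $O^*(n^{-1/2})=o_p(r)$. Thus $p=w^1/n$ is feasible with probability tending to one, and $\|\hat g(\cdot|w^0/n)-\tilde g\|_{\mathscr I}=O_p(r)$.

The variable $\int_0^1(g/\tau)S_R\dot W$ has bounded variance. Hence (4.5) gives
$$\bar w-1=\int_0^1v_1g/\tau+O^*(n^{-1/2})=O_p(r).$$
Therefore $\|\hat g(\cdot|p)-\tilde g\|_{\mathscr I}=O_p(r)$. Moreover $hn^{-1}D(p)=O^*(n^{-13/15})=o_p(r^2)$. The criterion at $\check p$ is no larger than at $p$, so $\|\hat g(\cdot|\check p)-\tilde g\|_{\mathscr I}=O_p(r)$. Since $\|\tilde g-g\|_{\mathscr I}=O_p(r)$, the proof is complete. □
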